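# A Converse Theorem for Riccati-Based Robust Stabilization Under Denial-of-Service Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability of an uncertain networked loop under denial-of-service (DoS) is usually certified by a linear gain, quadratic Lyapunov functions and a bound on the attack duration. Such certificates are known to be sufficient for infrequent attacks. We prove a converse.

The plant is linear and discrete-time, has $n$ states, and has real, time-varying, norm-bounded uncertainty in its state matrix. Its actuator holds or zeroes the input during an attack. Suppose that some causal controller, of any kind, withstands uncertainty of size $\delta$ and all attacks of duration rate $\rho>0$, whatever their frequency. Then, for every $\rho'<\rho$, a certificate with two quadratic functions exists for the rate $\rho'$ and uncertainty of size $c(\rho-\rho')\delta/n^{12}$. The constant $c$ is absolute.

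Two three-state plants with zeroing actuators show the limits of this statement. In the first, an event-triggered law exceeds the attack-free Riccati margin by a factor of order $1/\rho$. Hence the bound has the right order in $\rho$ at $\rho'=0$, and no such converse holds without attacks. In the second, using one quadratic function instead of two loses an unbounded factor.

## I. Introduction

Tripathy, Chamanbaz and Bouffanais [1] study a discrete-time plant exposed to mismatched uncertainty, scarce communication and DoS attacks. They compute a linear gain from a Riccati equation and add a triggering rule. They then balance the decay of a quadratic Lyapunov function on free steps against its growth on jammed steps. This balance, due to De Persis and Tesi [2], underlies much of the literature on control under DoS.

When such a design fails, one would like to know whether the method or the plant is at fault. Could a nonlinear, time-varying or event-triggered controller tolerate far more uncertainty? The impossibility results for lossy links that we know of do not answer this. They concern attacks that can block every transmission [3], a fixed feedback gain [4], or random losses and data rates for a special class of uncertain plants [5].

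Without attacks, the answer is discouraging. Riccati equations decide quadratic stabilizability [6], [7], and nonlinear controllers bring no benefit against unstructured *dynamic* uncertainty [8]. The uncertainty in [1], however, is real and memoryless. For such uncertainty, quadratic functions are conservative [9]. Blanchini and Megretski [10] showed, with an oscillator, that nonlinear feedback can succeed where static linear feedback fails. A recent result on the need for nonlinear feedback is [11]. Even for a fixed linear loop, the size of the gap is the subject of a question of Megretski [12].

We show that a DoS attacker with any positive duration budget closes this gap, up to a factor that depends only on the budget and the dimension. The contributions are as follows.

- Theorem 1 bounds the uncertainty margin of every causal controller at DoS rate $\rho$ by $Cn^{12}/(\rho-\rho')$ times the Riccati margin at rate $\rho'<\rho$. The factor does not involve the norm, spectrum or conditioning of the plant.
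- Theorem 2 shows that the order $1/\rho$ at $\rho'=0$ is attained by an event-triggered controller, with a zeroing actuator.
- Theorem 3 shows, for the same actuator, that no such converse holds if free and jammed steps must share one quadratic function, as they do in [1].

Along the way, Lemma 3 shows that the small-gain test for a fixed linear loop of order $\nu$ is conservative by at most a factor $C\nu^4$. We have not optimized the exponents, and we do not decide whether the dependence on the dimension can be removed.

#### Notations and Definitions

We write $|\cdot|$ for the Euclidean norm, and also for the size of a set. The symbol $\|\cdot\|$ denotes the operator norm of a matrix or the $\ell^2$ norm of a sequence, and $\|\cdot\|_F$ is the Frobenius norm. Unsubscripted $c$ and $C$ are positive absolute constants that may change from line to line. The number of jammed steps in $[0,k)$ is $T_{\rm off}(k)$.

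## II. Problem Formulation and Preliminaries

### A. Problem description

The plant is
$$x(k+1)=(A+\Delta A(k))x(k)+Bu(k),\qquad \Delta A(k)^T\Delta A(k)\le\delta^2F, \tag{1}$$
where $x\in\mathbb R^n$, $F>0$, and $B$ has full column rank. With $E=F^{1/2}$, the constraint says that $\Delta A(k)=\Delta(k)E$ with $\|\Delta(k)\|\le\delta$. The real matrices $\Delta(k)$ are otherwise arbitrary.

On a jammed step, a *zeroing* actuator applies $u(k)=0$ and a *holding* actuator applies $u(k)=u(k-1)$, with $u(-1)=0$. On a free step, a *causal controller* chooses $u(k)$ as any function of $x(0),\dots,x(k)$ and the jamming history. Every triggering rule is included, since not transmitting amounts to choosing the default input.

**Assumption 1 (DoS rate).** $T_{\rm off}(k)\le\rho k$ for all $k$, where $0\le\rho<1$.

This is the duration constraint of [1]. We place no limit on the attack frequency.

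**Definition 1.** A controller *tolerates* $(\delta,\rho)$ if $|x(k)|\le\kappa r^k|x(0)|$ for some $\kappa$ and $r<1$, for all initial states, uncertainties and attacks as above. The *optimal margin* $\delta_*(\rho)$ is the supremum of the $\delta$ for which some causal controller tolerates $(\delta,\rho)$.

**Definition 2.** A *Riccati certificate* for $(\delta,\rho)$ consists of a gain $K$, matrices $P_1,P_2>0$ and numbers $0<c_1<1<c_2$ such that $c_1^{1-\rho}c_2^{\rho}<1$ and, for all $\|\Delta\|\le\delta$,
$$(A+BK+\Delta E)^TP_1(A+BK+\Delta E)\le c_1^2P_1, \tag{2}$$
$$(A+\Delta E)^TP_2(A+\Delta E)\le c_2^2P_2. \tag{3}$$
The *Riccati margin* $\delta_{\rm Ric}(\rho)$ is the supremum of the $\delta$ that have a certificate.

Empty suprema are zero. For fixed $c_1$ and $c_2$, each of (2) and (3) is a standard Riccati problem [7]. In particular, $\delta_{\rm Ric}(0)$ is the classical margin of quadratic stabilizability.

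A certificate implies stability when the attack frequency and the relative triggering threshold are small enough. This is the argument of [1], [2], in which each attack costs a fixed extra factor. We do not use this direction.

**Problem Statement:** Bound $\delta_*$ from above by $\delta_{\rm Ric}$, uniformly over all $(A,B,F)$ of a given dimension.

**Proposed Solution:** We reduce the existence of a certificate to an $\ell^2$ inequality for adjoint trajectories. We then extract a seminorm from an arbitrary successful controller and use it to prove that inequality.

### B. Optimal Control Approach for Robust Controller Design

Let $W=\ker B^T$. An *adjoint trajectory* is a pair of $\ell^2$ sequences with
$$p_k=A^Tp_{k+1}+Eb_k,\qquad p_{k+1}\in W\qquad(k\ge0). \tag{4}$$
The next lemma is a dual form of $H_\infty$ state-feedback synthesis.

**Lemma 1.** Suppose that $\delta_0\|p\|\le\|b\|$ for all adjoint trajectories. Then for each $\delta<\delta_0$, inequality (2) holds for some $K$, $P_1>0$ and $c_1<1$. This remains true when $B=0$.

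*Proof.* Fix $\delta<\delta_1<\delta_0$. Let $X(v)$ be the infimum of $\|b\|^2-\delta_1^2\|p\|^2$ over trajectories with $p_0=v$. This is a quadratic form with $X(v)\ge(\delta_0^2-\delta_1^2)|v|^2$. Put $Y(v)=X(v)+\delta_1^2|v|^2$. Prepending one step to a trajectory gives
$$Y(A^Tp+Eb)\le|b|^2+X(p)\qquad(p\in W).$$

Let $\Pi$ be the $X$-orthogonal projection onto $W$. The matrix $A^T(\Pi-I)$ vanishes on $W$, so it equals $K^TB^T$ for some $K$. Then
$$Y\big((A+BK+\Delta E)^Tv\big)\le\delta^2|v|^2+X(\Pi v)\le Y(v)-(\delta_1^2-\delta^2)|v|^2.$$
Take $P_1$ to be the inverse of the matrix of $Y$. ∎

To treat both actuators together, we use the following data.

| Actuator | $z(k)$ | $\Phi$ | $H$ | $M$ | $\mathcal W$ |
|---|---|---|---|---|---|
| zeroing | $x(k)$ | $A^T$ | $I$ | $E$ | $W$ |
| holding | $(x(k),u(k-1))$ | $\begin{bmatrix}A^T&0\\B^T&I\end{bmatrix}$ | $[I\ \ 0]$ | $\begin{bmatrix}E\\0\end{bmatrix}$ | $W\times\{0\}$ |

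The dimension of $z$ is $\nu\le2n$, and $(\Phi,M)$ is controllable. The identity
$$p^Tz(k+1)=\big(\Phi p+M\Delta(k)^THp\big)^Tz(k) \tag{5}$$
holds for all $p$ on a jammed step. On a free step it holds for all $p\in\mathcal W$, whatever the input.

## III. Main Results

Three lemmas precede the main theorem. The first adapts the construction of Lyapunov functions from reachable sets [9] to an attacker with a budget.

**Lemma 2.** Suppose that a causal controller tolerates $(\delta,\rho)$, with $\delta,\rho>0$. Then there are $\lambda\ge0$ and a seminorm $N$ on $\mathbb R^\nu$ such that $N(p)>0$ whenever $Hp\ne0$, and such that $|b|\le\delta|Hp|$ implies
$$N(\Phi p+Mb)\le e^{\lambda(1-\rho)}N(p), \tag{6}$$
$$N(\Phi p+Mb)\le e^{-\lambda\rho}N(p)\quad\text{if }p\in\mathcal W, \tag{7}$$
$$N(Mb)\le e^{-\lambda\rho}N(p). \tag{8}$$
Moreover, the spectral radius of $\Phi$ is at most $e^{\lambda(1-\rho)}$.

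*Proof.* Fix $x(0)\neq0$. Let $\mathcal R$ be the set of all reachable pairs $(z,s)=(z(k),\rho k-T_{\rm off}(k))$. On $\mathcal R$ we have $s\ge0$, and $z$ is bounded. For the holding actuator, boundedness of $u$ follows from (1) and the rank of $B$.

Without jamming, one of the choices $\Delta(k)=\pm\delta I$ gives $|x(k+1)|\ge\delta|Ex(k)|$. Hence
$$\lambda=\sup\{\mu\ge0:\ e^{\mu s}|z|\text{ is bounded on }\mathcal R\}$$
is finite. For each $j\ge1$, choose $(z_j,s_j)\in\mathcal R$ with $s_j\ge1$ and
$$e^{(\lambda+1/j)s_j}|z_j|\ge j\,e^{\lambda+1}\sup_{\mathcal R}|z|.$$
Define
$$\phi_j(s)=e^{\lambda s-|s-s_j|/j},\qquad Z_j=\sup_{\mathcal R}\phi_j(s)|z|,\qquad N_j(p)=Z_j^{-1}\sup_{\mathcal R}\phi_j(s)|p^Tz|.$$
Then $0<Z_j<\infty$, and pairs with $s<1$ contribute at most $|p|/j$ to $N_j(p)$. Each $N_j$ is a seminorm with maximum $1$ on the unit sphere. A subsequence therefore converges to a seminorm $N\neq0$.

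Given $|b|\le\delta|Hp|$, choose $\|\Delta\|\le\delta$ with $\Delta^THp=b$. From a pair with $s\ge1$, jamming is allowed and leads to $s-1+\rho$. From any pair, a free step leads to $s+\rho$. Applying (5) and letting $j\to\infty$ gives (6) and (7). If $z^\pm$ are the successors of $z$ on a free step under $\pm\Delta$, then $(Mb)^Tz=\frac12p^T(z^+-z^-)$. This gives (8).

By (6), $\ker N$ is $\Phi$-invariant. If it contained a vector with $Hp\neq0$, it would contain the range of $M$ by (8). Controllability would then force $N=0$. Thus $\ker N\subset\ker H$, where $\Phi$ is the identity. On the quotient by $\ker N$, (6) bounds the spectral radius. ∎

**Lemma 3.** Let $\Phi,H,M$ be any real matrices of compatible sizes, with $\Phi$ of size $\nu\times\nu$ and spectral radius at most $1$. Let $N$ be a seminorm with $N(p)>0$ whenever $Hp\ne0$. Suppose that $N(\Phi p+Mb)\le N(p)$ whenever $|b|\le\delta|Hp|$. Then $G(\zeta)=H(\zeta I-\Phi)^{-1}M$ satisfies
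$$\sup_{|\zeta|>1}\|G(\zeta)\|\le \frac{C\nu^4}{\delta},\qquad \sum_{j\ge0}\|H\Phi^jM\|\le \frac{C\nu^5}{\delta}.$$

*Proof.* The second bound follows from the first, as in [13]. The Hankel matrices $[H\Phi^{i+j}M]$ and $[H\Phi^{i+j+1}M]$ have rank at most $\nu$ and norm at most $\sup\|G\|$. The norms of their diagonal blocks sum to at most their nuclear norms.

For the first bound, multiply $(\Phi,M)$ by a number $\tau<1$, and let $\tau\to1$ at the end. We may thus assume that $\Phi$ is Schur stable and that $N$ contracts by the factor $\tau$. Let $\gamma=\|G(e^{i\omega})\|$ be the maximum of $\|G\|$ on $|\zeta|\ge1$, and assume $\gamma>0$.

*Step 1: a bound outside the circle.* We claim that, for $r>1$ and every integer $q\ge1$,
$$\delta\|G(re^{i\vartheta})\|\le C\Big(q+\frac{|e^{iq\vartheta}-1|}{r-1}\Big). \tag{9}$$
Let $g=\|G(re^{i\vartheta})\|>0$ be attained at a unit vector $v$. Put $\xi=(re^{i\vartheta}I-\Phi)^{-1}Mv$, and let $f(t)$ be $N(\operatorname{Re}e^{it}\xi)$, normalized to have maximum $1$. As $f$ is a planar seminorm restricted to the unit circle,
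$$\int_0^{2\pi}f\ge4,\qquad |f(t+q\vartheta)-f(t)|\le|e^{iq\vartheta}-1|.$$

For some $t_1$ we have $|\operatorname{Re}e^{it}H\xi|\ge g|\sin(t-t_1)|/\sqrt2$. Taking $b=\operatorname{Re}e^{it}v$ gives $rf(t+\vartheta)\le f(t)$ outside a set of measure at most $C/(\delta g)$. Hence $r^qf(t+q\vartheta)\le f(t)$ outside a set of measure $m\le Cq/(\delta g)$.

If $m\ge1$, then (9) holds. Otherwise
$$0=\int_0^{2\pi}\big(f(t)-f(t+q\vartheta)\big)dt\ge3q(r-1)-m|e^{iq\vartheta}-1|,$$
which again gives (9).

*Step 2: a harmonic with small gain.* Let $\alpha=|e^{iq\omega}-1|$ be minimal over $1\le q\le2\nu$. If $\alpha=0$, letting $r\downarrow1$ in (9) finishes the proof. Otherwise the points $\zeta_j=e^{i(2j+1)\omega}$, $1\le j\le\nu+1$, are at mutual distance at least $\alpha$.

Put $r=1+\epsilon\alpha/\nu^2$, where $\epsilon$ is a small absolute constant. Let $u_j,v_j$ be top singular vectors of $G(\zeta_j)-G(r\zeta_j)$. The matrix of size $\nu+1$ with entries
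$$\frac{u_j^*\big(G(\zeta_j)-G(r\zeta_l)\big)v_l}{r\zeta_l-\zeta_j}=u_j^*H(\zeta_jI-\Phi)^{-1}(r\zeta_lI-\Phi)^{-1}Mv_l$$
has rank at most $\nu$, so it is not strictly diagonally dominant. Its off-diagonal entries have modulus at most $2\gamma/\alpha$. For some $j$, therefore,
$$\|G(\zeta_j)-G(r\zeta_j)\|\le2\epsilon\gamma/\nu.$$

Since $|\zeta_j^q-1|\le5\nu\alpha$, (9) gives $\delta\|G(r\zeta_j)\|\le C\nu^3/\epsilon$. Thus either $\delta\gamma\le C\nu^4/\epsilon^2$ and we are done, or
$$\|G(e^{ik\omega})\|\le3\epsilon\gamma/\nu\quad\text{for some odd }k\le5\nu.$$

*Step 3: aligning the zeros.* In the latter case, choose a unit vector $v$ and a real unit vector $w$ with $|w^TG(e^{i\omega})v|\ge\gamma/\sqrt2$. For a parameter $t_0$, put
$$b(t)=\operatorname{Re}(e^{it}v)-\cos\big(k(t-t_0)\big)\operatorname{Re}(e^{it_0}v).$$
This function vanishes at $t_0$ and $t_0+\pi$, so $|b(t)|\le C\nu|\sin(t-t_0)|$.

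Let $p(t)$ be the trigonometric polynomial that solves $p(t+\omega)=\Phi p(t)+Mb(t)$, and put $y(t)=w^THp(t)$. Then $y$ is a sinusoid of amplitude at least $\gamma/\sqrt2$, plus a term whose value and derivative are at most $15\epsilon\gamma$ in modulus. Also $y(t+\pi)=-y(t)$.

The number $y(t_0)$ depends continuously on the parameter $t_0$, and changes sign when $t_0$ increases by $\pi$. Choose $t_0$ so that it vanishes. For small $\epsilon$ this gives $|y(t)|\ge c\gamma|\sin(t-t_0)|$.

If $\delta\gamma\ge C\nu$, then $|b(t)|\le\delta|Hp(t)|$ for all $t$, and so $N(p(t+\omega))\le\tau N(p(t))$. Integration over a period gives $N(p(t))\equiv0$, which contradicts $y\not\equiv0$. ∎

The last lemma concerns exponential sums. Part (a) is an inequality of Turán type; compare [14]. Part (b) combines a pointwise estimate of the kind proved in [15] with the covering argument of Calderón and Zygmund [16].

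**Lemma 4.** Let $\Phi$ be a real $\nu\times\nu$ matrix, and let $M$ be a real matrix with $\nu$ rows.

(a) Suppose that $\Phi$ has spectral radius at most $e^\lambda$, and that the integer $J$ satisfies $2\nu^3\le J\le1/\lambda$. Then $\Phi^J=\sum_{i=1}^J\pi_i\Phi^{J-i}$ for some numbers with $\sum|\pi_i|^2\le C\nu^4/J$.

(b) Let $S\subset\mathbb Z$ be finite. Let $O$ be the union of all integer intervals in which $S$ has density greater than $1/(18\nu)$. Then $S\subset O$ and $|O|\le36\nu|S|$. If $\mathcal I=[l,r]$ is a maximal interval of $O$ and $|b_k|\le\eta$ on $\mathcal I$, there are vectors $e_k$, $k\in\mathcal I$, with
$$e_k=-b_k\ \ (k\in S),\qquad|e_k|\le\eta,\qquad\sum_{k\in\mathcal I}\Phi^{k-l}Me_k=0. \tag{10}$$

*Proof.* (a) Put $q=\lfloor J/\nu\rfloor$ and $\beta=1-\nu/q$. Let $m(\zeta)=1-\sum_{i=1}^qa_i\zeta^i$, where the $a_i$ are proportional to $\beta^i$ and sum to $1$. Then $m(1)=0$ and $\sum a_i^2\le2\nu/q$.

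On the unit disc, $m$ differs from $(1-\zeta)/(1-\beta\zeta)$ by at most $2\beta^q\le1/\nu$. The latter function is bounded by $2/(1+\beta)$. Hence $|m|\le1+2/\nu$ there.

Let $\mu_1,\dots,\mu_\nu$ be the eigenvalues of $\Phi$. By telescoping, $1-\prod_jm(e^{-\lambda}\mu_j\zeta)$ has norm at most $e^2\nu\sqrt{2\nu/q}$ in $L^2$ of the unit circle. Write $\prod_jm(\mu_j\zeta)=1-\sum\pi_i\zeta^i$. Parseval's identity and $e^{\lambda J}\le e$ give the bound on the $\pi_i$.

Each polynomial $\zeta^qm(\mu_j/\zeta)$ vanishes at $\mu_j$. The Cayley–Hamilton theorem now gives the identity.

(b) A minimal subcover of $O$ covers each point at most twice, which bounds $|O|$. By separation of convex sets, (10) is solvable if
$$\sum_{k\in S\cap\mathcal I}|f_k|\le\tfrac12\sum_{k\in\mathcal I}|f_k| \tag{11}$$
for every sequence $f_k=M^T(\Phi^T)^{k-l}v$.

Restrictions of such sequences to windows of $d+1$ consecutive points of $\mathcal I$ all lie in one space of dimension at most $\nu$. Give that space the norm $\sum_i|f_i|$, and take an Auerbach basis $f^{(a)}$. These are unit vectors whose coordinate functionals have norm one. At some position $i$ of the window, $\sum_a|f^{(a)}_i|\le\nu/(d+1)$. Placing that position at $k$ gives
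$$|f_k|\le\frac{\nu}{d+1}\sum_{|i-k|\le d}|f_i|\qquad\text{if }[k-d,k+d]\subset\mathcal I.$$

Let $t_k$ be the distance from $k$ to the complement of $\mathcal I$, take $d=\lfloor t_k/2\rfloor$, and sum over $k\in S\cap\mathcal I$. If $|i-k|\le t_k/2$, then $|i-k|\le t_i$ and $\nu/(d+1)\le3\nu/t_i$. The interval $[i-t_i,i+t_i]$ contains a point outside $O$, so it contains at most $3t_i/(18\nu)$ points of $S$. The total coefficient of $|f_i|$ is thus at most $1/2$, which proves (11). ∎

**Theorem 1.** There is an absolute constant $C$ such that, for every plant (1), either actuator, and all $0\le\rho'<\rho<1$,
$$\delta_*(\rho)\le\frac{Cn^{12}}{\rho-\rho'}\,\delta_{\rm Ric}(\rho').$$
In particular, under Assumption 1 no causal controller tolerates more than $Cn^{12}/\rho$ times the margin of quadratic stabilizability.

The difficulty is that an $\ell^2$ inequality compares $b$ with $Hp$ on average, while Lemma 2 needs a comparison at every step. Real signals cross zero, and near a crossing the comparison fails. Lemma 4(b) moves $b$ away from those steps. The modified trajectory leaves $\mathcal W$ for a short time, and jamming pays for that time.

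*Proof.* Suppose that $(\delta,\rho)$ is tolerated, and take $\lambda$ and $N$ from Lemma 2. Lemma 3, applied to $e^{-\lambda(1-\rho)}(\Phi,M)$, gives
$$\|(\zeta I-A^T)^{-1}E\|\le C\nu^4/\delta\qquad(|\zeta|>e^{\lambda(1-\rho)}). \tag{12}$$
Apply Parseval's identity and Lemma 1 to $(A,0,E)/c_2$. This shows that (3) is solvable with uncertainty $c\delta/\nu^4$ for every $c_2>e^{\lambda(1-\rho)}$.

If $\lambda=0$, then (12) shows that $A$ is Schur stable. The same argument then gives (2) with $K=0$ and some $c_1<1$. Taking $c_2$ close to $1$ completes the certificate.

Assume now that $\lambda>0$, and put $\theta=\rho-\rho'$. Multiply $\Phi$ and $M$ by $e^{\lambda\rho'}$, keeping their names. Then (6) holds with the factor $e^\lambda$, and (7) and (8) hold with the factor $e^{-\lambda\theta}$. The spectral radius of $\Phi$ is at most $e^\lambda$. We will show that all $\ell^2$ solutions of
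$$p_k=\Phi p_{k+1}+Mb_k,\qquad p_{k+1}\in\mathcal W\qquad(k\ge0)$$
satisfy
$$\|b\|\ge c\,\theta\delta\,\nu^{-12}\|Hp\|. \tag{13}$$

This suffices. Adjoint trajectories of $e^{\lambda\rho'}(A,B,E)$ are such solutions, after padding with zeros for the holding actuator. Lemma 1 then gives (2) with uncertainty $c\theta\delta/\nu^{12}$ and some $c_1<e^{-\lambda\rho'}$. Since
$$-\lambda\rho'(1-\rho')+\lambda(1-\rho)\rho'\le0,$$
we have $c_1^{1-\rho'}c_2^{\rho'}<1$ when $c_2$ is close enough to $e^{\lambda(1-\rho)}$.

The proof of (13) has two cases. Let $c_0$ be a small absolute constant.

**Case 1: $\lambda\ge c_0\nu^{-4}$.** Put $a=\max_{|b|\le1}N(Mb)>0$. By (8), $\delta a|Hp|\le e^{-\lambda\theta}N(p)$ for every $p$. By (7),
$$N(p_k)\le e^{-\lambda\theta}N(p_{k+1})+a|b_k|.$$
Taking $\ell^2$ norms gives $\|b\|\ge\delta(e^{\lambda\theta}-1)\|Hp\|$, which implies (13).

**Case 2: $\lambda<c_0\nu^{-4}$.** Put $J=\lfloor1/(2\lambda)\rfloor$. Lemma 3, applied to $e^{-\lambda}(\Phi,M)$, gives
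$$\sum_{j<2J}\|H\Phi^jM\|\le\Gamma:=C\nu^5/\delta, \tag{14}$$
and we may assume $\delta\Gamma\ge1$. Normalize $\|Hp\|=1$ and put $\eta=\|b\|$. We may also assume $\Gamma\eta\le1/2$, since otherwise (13) holds.

*Step 1: a finite-dimensional model.* Regard $(p_k)$ and $(b_k)$ as the columns of operators $\mathbf R$ and $\mathbf Q$ on $\ell^2$. Then $\mathbf R=\Phi\mathbf RZ+M\mathbf Q$, where $Z$ is the forward shift. The space $\mathcal K=(\ker\mathbf R)^\perp$ has dimension at most $\nu$.

Let $R,Q$ be the restrictions of $\mathbf R,\mathbf Q$ to $\mathcal K$, and let $U$ be the compression of $Z$ to $\mathcal K$. Then
$$R=\Phi RU+MQ,\quad \operatorname{im}RU\subset\mathcal W,\quad\|U\|\le1,\quad\|HR\|_F=1,\quad\|Q\|_F\le\eta.$$

*Step 2: the output persists.* Let $V=(I-UU^T)^{1/2}$ and $X_k=RU^kV$. We have $X_k=\Phi X_{k+1}+MQU^kV$ and
$$\|HX_k\|_F^2=\|HRU^k\|_F^2-\|HRU^{k+1}\|_F^2. \tag{15}$$
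Thus $\sum\|HX_k\|_F^2\le1$. In the same way, $\sum\|QU^kV\|_F^2\le\eta^2$.

By (14) and Young's inequality, on $[0,2J]$ the sequence $HX_k$ is within $\ell^2$ distance $\Gamma\eta\le1/2$ of the free response $f_k=H\Phi^{2J-k}X_{2J}$. In particular $\sum_{k\le2J}\|f_k\|_F^2\le4$. For $k\le J$, Lemma 4(a) gives $f_k=\sum_i\pi_if_{k+i}$, and hence $\|f_k\|_F^2\le C\nu^4/J$.

Take $L=\lfloor cJ/\nu^4\rfloor$ with $c$ small. Then $\sum_{k<L}\|HX_k\|_F^2\le3/4$, and (15) yields
$$\|HRU^k\|_F\ge1/2\qquad(0\le k\le L). \tag{16}$$
For $c_0$ small enough, $J\ge2\nu^3$, $L\ge3$ and $c\nu^{-4}\le\lambda L\le1/2$.

*Step 3: few steps are bad.* Let $\sigma$ be uniformly distributed on the unit sphere of $\mathcal K$. From now on, write $p_k=RU^k\sigma$ and $b_k=QU^k\sigma$. These satisfy the same recursion as before, with $p_{k+1}\in\mathcal W$ and $|b_k|\le\eta$. Define the set of bad steps
$$S=\{0\le k<L:\ |Hp_{k+1}|\le3\Gamma\eta\}.$$

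By (16), $HRU^{k+1}$ has a singular value at least $1/(2\sqrt\nu)$. For a unit vector $v$, we have $\Pr(|v^T\sigma|\le t)\le C\sqrt\nu\,t$. Hence $\Pr(k\in S)\le C\nu\Gamma\eta$.

Form $O$ as in Lemma 4(b), and put $\mu=\nu^2\Gamma\eta$. Then $\mathbb E|O|\le C\mu L$. By averaging, there are deterministic indices $k_0\in[0,L/3]$ and $k_1\in[2L/3,L]$ such that
$$\Pr(k_0\in O\text{ or }k_1\in O)\le C\mu. \tag{17}$$

*Step 4: repairing the bad steps.* Suppose that $k_0,k_1\notin O$. On each maximal interval $[l,r]$ of $O$ between them, take $e_k$ from (10) and set
$$\tilde b_k=b_k+e_k,\qquad\tilde p_k=p_k+\sum_{i=k}^r\Phi^{i-k}Me_i.$$
Leave the trajectory unchanged elsewhere. By (10), $\tilde p_l=p_l$, so the modified sequences still satisfy the recursion. By (14), $|H\tilde p_k-Hp_k|\le\Gamma\eta$.

If $k\in S$, then $\tilde b_k=0$. If $k\notin S$, then
$$|\tilde b_k|\le2\eta\le2\delta\Gamma\eta\le\delta|H\tilde p_{k+1}|.$$
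So (6) applies at every step. For $k\notin O$ we also have $\tilde p_{k+1}=p_{k+1}\in\mathcal W$, so (7) applies. Multiplying the factors gives
$$N(p_{k_0})\le e^{-\lambda\theta L/3+2\lambda\min(|O|,L)}N(p_{k_1})\le\Big(1-\frac{\lambda\theta L}{6}+C\lambda|O|\Big)N(p_{k_1}). \tag{18}$$

*Step 5: averaging.* Put $\bar N=\mathbb EN(p_{k_0})$, which is positive by (16). The contraction $U^{k_1-k_0}$ is a convex combination of orthogonal maps. Therefore $\mathbb EN(p_{k_1})\le\bar N$.

The maximum of a seminorm on the sphere is at most $C\sqrt\nu$ times its mean. Hence $N(p_{k_0})$ and $N(p_{k_1})$ are always at most $C\sqrt\nu\,\bar N$. Taking expectations in (18), and using (17) for the exceptional event, we obtain
$$\bar N\le\Big(1-\frac{\lambda\theta L}{6}\Big)\bar N+C\sqrt\nu\,\mu\bar N.$$
Thus $c\theta\nu^{-4}\le C\nu^{5/2}\Gamma\eta$. By the definition of $\Gamma$, this gives $\eta\ge c\theta\delta\nu^{-12}$, which is (13). ∎

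## IV. Examples and Sharpness

Both examples have $F=I$ and a zeroing actuator.

### A. The factor $1/\rho$ is attained

The first plant adapts the oscillator mechanism of [10] to unstructured uncertainty and DoS:
$$A=\begin{bmatrix}\cos h&h^{-1}\sin h&h^4\\-h\sin h&\cos h&0\\0&0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\end{bmatrix}. \tag{19}$$
Put $y=(x_1,x_2/h)$. The controller attempts to transmit $u=-h^{-2}x_1$ exactly when
$$|x_3|\le2h^{-2}|y|\quad\text{and}\quad|y_2|<\varphi|y_1|. \tag{20}$$

**Theorem 2.** There is $\varphi_0>0$ such that the following hold for $0<h\le\varphi\le\varphi_0$.

(a) If a linear time-invariant controller of order $d$ makes the attack-free loop uniformly exponentially stable for uncertainty of size $\delta$, then $\delta\le C(d+3)^4h^5$. In particular, $\delta_{\rm Ric}(0)\le Ch^5$.

(b) The rule (20) tolerates $\delta=h^5/(100\varphi)$ and $\rho=\varphi/10$. It attempts transmission on a long-run fraction at most $2\varphi$ of the steps.

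Consequently $\delta_*(\rho)\ge(c/\rho)\,\delta_{\rm Ric}(0)$, and $\delta_*(0)/\delta_{\rm Ric}(0)$ is unbounded over three-state plants.

*Proof.* (a) The vector $p=(h,i,0)^T$ satisfies $p^TB=0$ and $p^TA=e^{-ih}p^T+(0,0,h^5)$. A complex perturbation of norm at most $h^5$ therefore gives any linear closed loop the eigenvalue $e^{-ih}$. So the transfer function seen by the uncertainty has norm at least $h^{-5}$.

Apply Lemma 3 to the transposed closed loop. For $N(p)$, take the supremum of $|\Psi^Tp|$ over all finite products $\Psi$ of admissible closed-loop matrices.

(b) Write $w=\Delta A\,x$, and let $\tilde y$ be $y$ rotated clockwise by $h$. Then
$$y^+=\tilde y+(h^4x_3+w_1,\ w_2/h),\qquad x_3^+=u+w_3.$$
While the state remains outside the cone $|x_3|\le2h^{-2}|y|$, nothing is sent and $|x^+|\le2\delta|x|$. Inside the cone, $|x|\le3h^{-2}|y|$, so
$$|w|\le0.03h^3|y|/\varphi\le0.03h^2|y|,\qquad|y^+-\tilde y|\le0.1h|y|.$$
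The cone is therefore invariant, and in it $y$ turns by between $0.8h$ and $1.2h$ per step. Consider a step whose predecessor was in the cone.

If no packet arrived on the previous step, then $|x_3|\le|y|$. This gives $|y^+|\le(1+0.03h^3)|y|$.

If a packet arrived, then $|\tilde y_2|\le3.2\varphi|y|$ and $h^4x_3\tilde y_1=-(1+O(\varphi))h^2|y|^2$. Expanding the square gives
$$|y^+|^2\le\big[1+\big(-2+O(\varphi)+0.06+0.192+0.01\big)h^2\big]|y|^2\le(1-h^2)|y|^2.$$

The triggering sector has angular width between $1.9\varphi$ and $2\varphi$. Each half-turn thus contains between $0.79\varphi/h$ and $3.5\varphi/h$ attempts. Suppose that the cone is entered at time $k_0$. Up to additive constants, the next $k$ steps contain between $\varphi k/5$ and $2\varphi k$ attempts. At most $\varphi(k+k_0)/10$ of them are jammed. Therefore
$$|y(k_0+k)|\le C_h\exp\big(-0.02h^3k+h^2\varphi k_0/20\big)|y(k_0)|,$$
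where $C_h$ depends only on $h$. The decay before time $k_0$ absorbs the term in $k_0$. ∎

### B. One quadratic function is not enough

The second plant is
$$A=\operatorname{diag}(1,-1,1-\epsilon),\qquad B=(\epsilon,1,0)^T,\qquad0<\epsilon\le1/3.$$

**Theorem 3.** The linear law $u=x_2-x_1$ tolerates $(\epsilon/20,1/4)$. However, every Riccati certificate for $(\delta,\rho')$ with $\rho'>0$ and $P_1=P_2$ has $\delta\le C\epsilon^2/\rho'^2$.

*Proof.* Without uncertainty, no step increases the maximum norm. A free step maps $(x_1,x_2)$ to $((1-\epsilon)x_1+\epsilon x_2,\,-x_1)$. Three consecutive free steps contract the maximum norm by the factor $1-2\epsilon$.

Split time into disjoint triples. The uncertainty adds at most $7\delta$ to the factor of each triple, and at least a quarter of the first $j$ triples are free of jamming. Since $7\epsilon/20<2\epsilon/4$, the first claim follows.

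For the second claim, use the inner product $\langle p,q\rangle=p^TP_1^{-1}q$, with norm $|\cdot|_*$, and the standard basis $e_1,e_2,e_3$. Taking $\Delta=\pm\delta I$ in (2) shows $\delta<1$, so we may assume $\epsilon\le c\rho'$. Since $e_3\in W$, we have $a:=1-c_1\le\epsilon$. The condition $c_1^{1-\rho'}c_2^{\rho'}<1$ then gives
$$t:=c_2-1\le Ca/\rho'\le1/2.$$

If a map of norm at most $c_2$ has unit eigenvectors $p,q$ with eigenvalues $1,-1$, it exchanges $p+q$ and $p-q$. This forces $|\langle p,q\rangle|\le t$. By (3), this applies to $A^T$, with eigenvectors $e_1$ and $e_2$. It also applies to $A^T+\delta e_2e_1^T$, with eigenvectors $e_1+\delta e_2/2$ and $e_2$. Combining the two estimates gives
$$\delta|e_2|_*\le8t|e_1|_*.$$

Finally, apply (2) to $p=e_1-\epsilon e_2\in W$:
$$\tfrac a2|e_1|_*^2\le a|p|_*^2\le|p|_*^2-|A^Tp|_*^2=-4\epsilon\langle e_1,e_2\rangle\le4\epsilon t|e_1|_*|e_2|_*.$$
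The last two displays yield $\delta\le64\epsilon t^2/a\le C\epsilon^2/\rho'^2$. ∎

## V. Conclusion

Against real memoryless uncertainty, Riccati-based design can be arbitrarily conservative. Under DoS attacks of a fixed positive duration rate and unrestricted frequency, its margin becomes an upper bound for every causal controller, up to a factor depending only on the dimension and the slack in the rate. If no certificate exists for $(\delta,\rho')$, then no controller tolerates $(Cn^{12}\delta/(\rho-\rho'),\rho)$. For zeroing actuators, the order $1/\rho$ at $\rho'=0$ is exact, and separate quadratic functions for free and jammed steps are indispensable.

Two questions remain open. One is the true dependence on $n$. The other arises because a certificate guarantees stability only for sufficiently infrequent attacks: we do not know a tractable design that comes within a comparable factor of $\delta_*$ at every attack frequency.
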